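# Adaptive Sample Complexity of Opinion Formation in Networks: Only the Degrees Matter

Claude

*Autonomous unpublished manuscript*

## Abstract

An agency that hands out evidence to a community can usually hear what people think before it decides who gets the next piece. How much evidence does listening save? We study this question in the model of Liu et al. (2025), where agents fit linear regressions to their own samples and then play the opinion formation game. Our designer watches the expressed opinions and chooses the recipient of each new sample. It cannot preview, alter or withdraw a sample, and it does not know the true model.

For sample sizes fixed in advance, Liu et al. place the cost of giving every agent error $\epsilon$ between $\epsilon^{-1}\sum_i(1+d_i)^{-2}$ and $\epsilon^{-1}\sum_i(1+d_i)^{-1}$ to leading order, where $d_i$ is the degree of agent $i$. Both extremes occur. We prove that in every fixed dimension $k\ge3$, for a known noise law with finite variance and Fisher information, the adaptive cost is
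$$\Theta\Big(n+\frac1\epsilon+\frac1\epsilon\sum_{i=1}^n\frac1{(1+d_i)^2}\Big)$$
on **every** network. Thus every regular graph learns as cheaply as a random regular graph of the same degree, and the largest saving from listening is a factor $\Theta(\sqrt n)$. Our policy stops each agent's data stream at a time chosen to offset the errors of other agents. Its analysis rests on a new factorization bound for the equilibrium matrix.

## 1 Introduction

Averaging opinions with neighbors reduces estimation error, so a connected population needs less evidence than the same people would need in isolation. Liu et al. (2025) quantified this effect for the game of Friedkin and Johnsen (1990) and Bindel, Kleinberg and Oren (2015). On a random $d$-regular graph with $d\le\sqrt n$, the network saves a factor of order $d^2$. On a network of tightly knit groups with the same degree, it saves only a factor of order $d$, because the members of a group all average the same few errors.

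Their designer commits to the size of every dataset before any opinion is formed. It is not obvious that waiting could help. All samples have the same distribution, and the designer knows the network and the noise level. Indeed, we show that when there are no edges and $k\ge3$, watching the opinions saves at most a constant factor.

On a network the answer changes. The designer does not need each private estimate to be accurate. It only needs the errors to cancel in the equilibrium, and the choice of when to stop sampling gives it slight control over the direction of each error. We show that this control removes all influence of the network's structure beyond its degrees.

### 1.1 Problem formulation

There are $n$ agents on a graph $G$, with degrees $d_i$. The influence factors satisfy $v_{ij}=v_{ji}\in[0,\alpha]$ for some $\alpha>0$, and they vanish on non-edges. Influence is *uniform* if $v_{ij}=\alpha$ on every edge.

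A sample is a pair $(x,y)$ with $x\in\mathbb R^k$ drawn from a distribution $D$ and $y=x^\top\theta^*+\eta$. The internal opinion $\bar\theta_i$ is the ordinary least squares estimate from all samples that agent $i$ has received. The expressed opinion $\theta_i^{eq}$ is the agent's strategy in the equilibrium described in Section 2. Its loss is $L(\theta_i^{eq})=\mathbb E(x^\top\theta_i^{eq}-x^\top\theta^*)^2$, where $x\sim D$ is fresh.

A **policy** first gives $k$ samples to each agent. It then repeatedly observes the current equilibrium and either stops or names an agent, who receives one new independent sample. It may randomize, and it must stop almost surely. It knows the network and the laws of $x$ and $\eta$, but not $\theta^*$.

Let $m_i$ be the final sample size of agent $i$, and let $\epsilon\in(0,1]$. A policy is **$\epsilon$-accurate** if its final equilibrium satisfies $L(\theta_i^{eq})\le\epsilon$ for all $i$ and all $\theta^*$. The **adaptive total sample complexity** is
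$$ATSC(G,\boldsymbol v,k,\epsilon)=\inf_{\epsilon\text{-accurate policies}}\ \sup_{\theta^*}\ \mathbb E\sum_{i=1}^n m_i .$$
Restricting to deterministic $m_i$ gives the total sample complexity $TSC$ of Liu et al.

Throughout, $c$ and $C$ denote positive constants that depend only on $k$ and the laws of $x$ and $\eta$. Asymptotic notation may also hide dependence on $\alpha$.

### 1.2 Overview of results

**Tight bounds on ATSC.** For uniform influence and $k\ge3$, Theorem 7 gives
$$ATSC=\Theta\Big(n+\frac1\epsilon\Big(1+\sum_i\frac1{(\alpha d_i+1)^2}\Big)\Big)$$
on every graph, with no logarithmic loss. Theorem 10 extends this to general influence factors.

**Sample distribution.** Every accurate policy gives each agent $i$ at least order $1+\epsilon^{-1}(\alpha d_i+1)^{-2}$ samples in expectation. A single policy matches this bound for all agents but one. The remaining agent receives $O(1/\epsilon)$ samples and serves as a reference.

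**The value of listening.** The ratio $TSC/ATSC$ is $O(\min\{1+\max_i d_i,\sqrt n\})$, and connected regular graphs attain this bound (Corollary 8). Table 1 gives examples.

| Network | Fixed allocation | Adaptive allocation |
|---|---|---|
| No edges, or a star | $n$ | $n$ |
| Clique | $1$ | $1$ |
| Random $d$-regular (w.h.p.) | $n/d^2$ | $n/d^2$ |
| $d$-regular ring of cliques | $n/d$ | $n/d^2$ |
| Any $d$-regular graph | between $n/d^2$ and $n/d$ | $n/d^2$ |

*Table 1: Order of the coefficient of $1/\epsilon$ as $\epsilon\to0$, for $k\ge3$ and $3\le d\le\sqrt n$. The middle column follows from Liu et al. (2025), except for the lower bound on the ring of cliques.*

**Role of the assumptions.** The formula fails for $k\le2$, where adaptivity is even more powerful (Proposition 11). It also fails if the policy must handle every noise of bounded variance (Proposition 12).

### 1.3 Related Work and Comparisons

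**Sample complexity of learning together.** The closest work is Liu et al. (2025), from which we take the game, the regression model and the loss. They ask which degree-bounded networks, beyond expanders and hypercubes, obtain nearly the best possible gain under a fixed allocation. We show that under adaptive allocation all regular networks do. They track the dependence on $k$, whereas we hold $k$ fixed.

Adaptive sampling also appears in collaborative PAC learning (Blum et al. 2017; Haghtalab, Jordan and Zhao 2022). There a center trains the model and uses adaptivity to locate hard distributions. Here all distributions are identical, and the designer has no say in how the data are combined.

**Influence through stopping.** It is well known that stopping rules bias sample means; see Shin, Ramdas and Rinaldo (2019). Brocas and Carrillo (2007) study how control over the end of an information stream can influence a decision maker. We use this bias to make a population more accurate. In the online control model of Paul et al. (2026), by contrast, a planner pushes opinions directly toward a known target.

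**Online discrepancy.** Balancing a sum by small online biases is the idea behind thinning (Dwivedi et al. 2019) and the self-balancing walk (Alweiss, Liu and Sawhney 2021). We borrow two devices from this area. Liu, Sah and Sawhney (2022) write a partially signed sum as the displacement of a walk that preserves a Gaussian law. Aden-Ali (2026) couples three such walks so that their steps add up to a sign; see also Altschuler and Tikhomirov (2026).

Those algorithms see a vector and then choose its sign. Our designer can only prescribe a small mean for an error that has not yet been drawn, so we need a different walk and coupling. The quantity that our method requires us to bound is the factorization norm $\gamma_2$, whose role in discrepancy is developed by Matoušek, Nikolov and Talwar (2020).

## 2 The Opinion Formation Game

Agent $i$ chooses $\theta_i$ to minimize $\|\theta_i-\bar\theta_i\|^2+\sum_jv_{ij}\|\theta_i-\theta_j\|^2$. Let $\mathcal L$ be the weighted Laplacian and let $W=I+\mathcal L$, so that $W_{jj}=1+\sum_lv_{jl}$. Write $a_{ij}=(W^{-1})_{ij}$.

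**Lemma 1 (Equilibrium; Bindel et al. 2015, Liu et al. 2025).** *The unique Nash equilibrium is $\theta_i^{eq}=\sum_ja_{ij}\bar\theta_j$. The matrix $W^{-1}$ is symmetric and positive definite, its entries are nonnegative, and its rows sum to one.*

In particular, the designer can recover the internal opinions from the expressed ones by applying $W$.

## 3 Adaptive Sample Complexity of Opinion Formation

**Assumption 1 (covariates).** The matrix $\Sigma=\mathbb E xx^\top$ is finite and invertible. There are $C_D\ge1$ and $\gamma_D\in(0,1]$ such that $\mathbb P(|\langle\nu,\Sigma^{-1/2}x\rangle|\le t)\le(C_Dt)^{\gamma_D}$ for all unit vectors $\nu$ and all $t>0$.

**Assumption 2 (noise).** The noise $\eta$ is independent of $x$, with mean zero and variance $\sigma^2<\infty$. It has an absolutely continuous density $f$ with finite Fisher information $J=\int(f')^2/f$.

Assumption 1 combines the non-degeneracy and small-ball conditions of Liu et al. Assumption 2 covers Gaussian, Laplace and logistic noise. For a fixed allocation, such noise attains the worst loss among all centered noises of variance at most $\sigma^2$. Assumption 2 therefore does not change $TSC$.

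After a linear change of variables, we may take $\Sigma=I$. Then $L(\theta_i^{eq})=\mathbb E\|\theta_i^{eq}-\theta^*\|^2$.

### 3.1 Derivation of error bounds

We may view each agent as having an infinite stream of samples, of which the policy reveals a prefix. For one stream, put
$$H_m=\sum_{t\le m}x_tx_t^\top,\qquad S_m=\sum_{t\le m}\eta_tx_t,\qquad \xi(m)=H_m^{-1}S_m .$$
Thus $\xi(m)$ is the error of the internal opinion after $m\ge k$ samples.

**Theorem 2 (Mourtada 2022).** *There is a constant $M_0\ge k$ such that $\mathbb E\|\xi(m)\|^2\le C/m$ for all $m\ge M_0$. For all $m\ge k$, we have $\mathbb E\|\xi(m)\|^2\ge\sigma^2k/m$.*

The designer cannot see $\xi(m)$. It can compare the agent's opinion with a reference estimate whose error is $e$, and so it sees $\xi(m)-e$. The next lemma shows that, for the usual price of accuracy $s$, it can also prescribe a bias of order $s$.

**Lemma 3 (Steering one agent).** *There are constants $\delta,s_0\in(0,1]$ with the following property. Let $e$ be a random vector with a known law, independent of the stream, and suppose $\mathbb E\|e\|^2\le r^2$ with $r>0$. Let $0<s\le s_0$ and $\|\mu\|\le\delta s$. Then some randomized rule, observing only $\xi(m)-e$, stops at a time $T\ge k$ and outputs a vector $\zeta$ such that*
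$$\|\zeta\|\le s,\qquad\mathbb E\zeta=\mu,\qquad\mathbb E\|\xi(T)-\zeta\|^2\le Cr^2,\qquad\mathbb ET\le C/s^2 .$$

The vector $\zeta$ is the designer's record of the agent's error. When $k\ge3$, stopping cannot make that error much smaller than usual.

**Lemma 4 (No early accuracy).** *Let $k\ge3$. There is a constant $c_0>0$ such that, for all $\rho>0$,*
$$\mathbb P\big(\|\xi(m)\|\le\rho\text{ for some }m\text{ with }k\le m\le c_0/\rho^2\big)\le\tfrac12 .$$

Lemma 4 is a form of the classical rate-of-escape estimate for transient random walks (Dvoretzky and Erdős 1951). Both lemmas are proved in Appendix A.

### 3.2 Adaptive total sample complexity

**Theorem 5 (Upper bound on ATSC).** *Let $k\ge1$, and let $Q$ be a positive definite $n\times n$ matrix such that*
$$(W^{-1}Q^{-1}W^{-1})_{ii}\le1\qquad\text{for all }i.\tag{1}$$
*Then some $\epsilon$-accurate policy has $m_1\le C/\epsilon$ and $\mathbb Em_j\le C(1+Q_{jj}/\epsilon)$ for all $j\ge2$ and all $\theta^*$.*

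For diagonal $Q$, condition (1) reads $\sum_ja_{ij}^2/Q_{jj}\le1$. Minimizing the trace under this condition is, after rescaling, the program that Liu et al. use to characterize $TSC$. So **adaptivity replaces the diagonal matrix in their program by a full matrix, and charges only for its diagonal**. In effect, the designer can make the agents' errors as well balanced as a Gaussian vector with covariance $\epsilon Q^{-1}$.

**Theorem 6 (Lower bound on ATSC).** *Let $k\ge3$. Every $\epsilon$-accurate policy satisfies*
$$\mathbb Em_j\ge\frac{c}{\epsilon W_{jj}^2}\quad\text{for all }j\text{ and }\theta^*,\qquad\qquad\sup_{\theta^*}\mathbb E\sum_jm_j\ge\frac c\epsilon .$$
*This holds even if the policy sees every sample after handing it out.*

Both theorems are proved in Appendix B.

## 4 Network Effects on Adaptive Sample Complexity

The results of this section are proved in Appendix C.

### 4.1 Uniform influence factors

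**Theorem 7 (Inverse-square law).** *Let $k\ge3$, and let influence be uniform. For every graph and every $\epsilon\in(0,1]$,*
$$ATSC=\Theta\Big(n+\frac1\epsilon\Big(1+\sum_{i=1}^n\frac1{(\alpha d_i+1)^2}\Big)\Big).$$
*The bound is attained by a policy with $m_1=O(1/\epsilon)$ and $\mathbb Em_i=O\big(1+\epsilon^{-1}(\alpha d_i+1)^{-2}\big)$ for $i\ge2$. No accurate policy improves on the latter bound by more than a constant factor for any agent.*

Agent 1 can be chosen freely. Isolated agents need $\Theta(n/\epsilon)$ samples, with or without adaptivity. Relative to that cost, every $d$-regular graph with $d\ge1$ saves a factor $\Theta(\min\{d^2,n,1/\epsilon\})$, whatever its expansion.

A *ring of cliques* is the Cartesian product of a clique $K_q$ and a cycle of length $\ell$. It is connected and $(q+1)$-regular.

**Corollary 8 (Value of listening).** *Let $k\ge3$, and let influence be uniform. For every graph and every $\epsilon\in(0,1]$,*
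$$TSC/ATSC=O\big(\min\{1+\max_id_i,\ \sqrt n\}\big).$$
*On a ring of cliques with $\ell\ge q\ge3$ and $\epsilon\le q^{-2}$, the ratio is $\Omega(q)$. For $\ell=q$, this is $\Omega(\sqrt n)$.*

### 4.2 General influence factors

To make Theorems 5 and 6 meet, we need a matrix that satisfies (1) and has diagonal entries of order $W_{jj}^{-2}$. Group the agents into classes
$$V_p=\{j:2^p\le W_{jj}<2^{p+1}\},\qquad p=0,1,2,\dots$$
Put $B_{jl}=2^{-p}a_{jl}$ if $j$ and $l$ lie in the same class $V_p$, and $B_{jl}=0$ otherwise.

**Theorem 9 (Factorization of the equilibrium matrix).** *The matrix*
$$Q=8(1+2\alpha)\operatorname{diag}(W_{jj}^{-2})+8\alpha B$$
*is positive definite, satisfies (1), and has $Q_{jj}\le16(1+\alpha)^2/W_{jj}^2$.*

Thus $W^{-1}\operatorname{diag}(W_{jj})$ is the product of $W^{-1}Q^{-1/2}$, whose rows have norm at most $1$, and $Q^{1/2}\operatorname{diag}(W_{jj})$, whose columns have norm at most $4(1+\alpha)$. In other words, its $\gamma_2$ norm is at most $4(1+\alpha)$ on every network. The block structure of $Q$ also shows that it suffices to cancel errors among agents of comparable degree.

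**Theorem 10 (ATSC under general influence factors).** *Let $k\ge3$ and $\Phi=n+\epsilon^{-1}\big(1+\sum_jW_{jj}^{-2}\big)$. Then*
$$c\,\Phi\le ATSC(G,\boldsymbol v,k,\epsilon)\le C(1+\alpha)^2\,\Phi .$$

### 4.3 Role of the assumptions

**Proposition 11 (Low dimension).** *If $k\le2$, then every fixed network satisfies $\limsup_{\epsilon\to0}\epsilon\cdot ATSC\le C$, where $C$ does not depend on the network.*

The threshold $k=3$ is therefore exact. It is the threshold between recurrence and transience of Brownian motion.

**Proposition 12 (Worst-case noise).** *Suppose a policy is $\epsilon$-accurate for every noise with $\mathbb E[\eta\mid x]=0$ and $\operatorname{Var}(\eta\mid x)\le\sigma^2$. Then, for one such noise, it spends at least $\sigma^2/(4\epsilon)$ samples in expectation on each connected component.*

On disjoint cliques of degree $d\ge1$, this is $\Omega(n/(d\epsilon))$. So some restriction on the noise beyond a variance bound is necessary for Theorem 7.

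## 5 Discussion and future work

Tightly knit groups are costly for a designer who must commit in advance. For a designer who can listen, they are as efficient as any other network with the same degrees, up to constants, and the optimal allocation falls with the square of the degree.

Our results concern expected sample counts. We have not optimized the dependence on $k$ or $\alpha$, and we make no claim about running time. The policy uses the known data distribution to compute conditional expectations, and it treats the agents one after another. It remains open whether the same bound holds with few rounds of polling, or when the noise law is fixed but unknown.

## A Missing proofs in Section 3.1

The walk $S_m$ has centered increments with covariance $\sigma^2I$, and $H_m/m\to I$ almost surely. Hence $\sqrt m\,\xi(m)$ converges in law to $N(0,\sigma^2I)$.

Let $\Lambda$ be the last $m$ at which $H_m\succeq\frac m2I$ fails, or $0$ if there is none. Then $\mathbb E\Lambda<\infty$. To see this, choose $K$ with $\mathbb E[xx^\top\mathbf 1\{\|x\|\le K\}]\succeq\frac34I$. Hoeffding's inequality, applied to each entry of the truncated sum, bounds the failure probability at time $m$ by $C\exp(-cm)$.

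### A.1 Proof of Lemma 3

Write $u(m)=\xi(m)-e$ and $T_1=\lceil s^{-2}\rceil$.

**Constants.** For a unit vector $\nu$, let $U_\nu=\{z:\|z\|\le1,\ \langle\nu,z\rangle\ge\frac12\}$. Let $2p_0>0$ be its probability under $N(0,\sigma^2I)$, which does not depend on $\nu$. Put $\beta=p_0/4$ and $\delta=\beta/2$. Fix a finite $\delta$-net $\mathcal N$ of the unit sphere.

Along any sequence of instances with $s\to0$ and $r/s\to0$, the vector $u(T_1)/s$ converges in law to $N(0,\sigma^2I)$. So there are constants $\kappa\in(0,\frac12]$ and $s_0\in(0,M_0^{-1/2}]$ such that, whenever $s\le s_0$ and $r<\kappa s$,
$$\mathbb P(u(T_1)\in sU_\nu)\ge p_0\qquad\text{for all }\nu\in\mathcal N.\tag{2}$$

**Case $r\ge\kappa s$.** Take $T=T_1$ and $\zeta=\mu$. By Theorem 2, $\mathbb E\|\xi(T)-\zeta\|^2\le Cs^2\le C\kappa^{-2}r^2$. The other three properties are immediate.

**Case $r<\kappa s$.** Put $T_2=\lceil r^{-2}\rceil>T_1$. For each $\nu\in\mathcal N$, define a rule as follows.

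1. If $u(T_1)\in sU_\nu$, stop at $T_1$ and output $\zeta_\nu=u(T_1)$.
2. Otherwise, stop at the first $m\in(T_1,T_2)$ with $\|u(m)\|\le\beta s$, and output $\zeta_\nu=u(m)$.
3. If there is no such $m$, stop at $T_2$ and output $\zeta_\nu=0$.

Clearly $\|\zeta_\nu\|\le s$. The difference $\xi(T)-\zeta_\nu$ equals either $e$ or $\xi(T_2)$. Its second moment is therefore at most $r^2+C/T_2\le C'r^2$.

We next bound $\mathbb ET$. Suppose that $T-1>\max\{T_1,\Lambda\}$ and $\|e\|\le\beta s/2$. The rule did not stop at $T-1$, so $\|\xi(T-1)\|>\beta s/2$. Hence $\|S_{T-1}\|\ge(T-1)\beta s/4$. In all cases, then,
$$T\le1+T_1+\Lambda+T_2\mathbf 1\{\|e\|>\beta s/2\}+\frac4{\beta s}\max_{m\le T}\|S_m\| .$$
By Markov's inequality, the fourth term has mean at most $2r^{-2}\cdot4r^2/(\beta s)^2$. The time $T$ is a bounded stopping time for the filtration generated by $e$ and the stream, and $S_m$ is a martingale in this filtration. Doob's inequality and Wald's identity give $\mathbb E\max_{m\le T}\|S_m\|^2\le4k\sigma^2\,\mathbb ET$. Therefore
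$$\mathbb ET\le Cs^{-2}+Cs^{-1}\sqrt{\mathbb ET},$$
which implies $\mathbb ET\le C's^{-2}$.

It remains to obtain the prescribed mean. By (2),
$$\langle\nu,\mathbb E\zeta_\nu\rangle\ge p_0s/2-\beta s=\beta s .$$
For any unit vector $\nu'$, a nearest $\nu\in\mathcal N$ thus satisfies $\langle\nu',\mathbb E\zeta_\nu\rangle\ge\beta s-\delta s=\delta s$. By separation, the convex hull of the finitely many vectors $\mathbb E\zeta_\nu$ contains the closed ball of radius $\delta s$ about the origin. Choose the rule at random, with weights that give mean $\mu$. The other three properties are preserved under mixing. Taking the weight vector of least Euclidean norm makes the rule depend measurably on $s$, $\mu$, $r$ and the law of $e$. ∎

### A.2 Proof of Lemma 4

We use the following theorem of Esseen (1968). If the i.i.d. increments of a walk $S_m$ in $\mathbb R^k$ are not supported on an affine hyperplane, then $\sup_z\mathbb P(\|S_m-z\|\le1)\le Cm^{-k/2}$. Covering by unit balls gives
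$$\mathbb P(\|S_m\|\le R)\le C(R/\sqrt m)^k\qquad(R\ge1).\tag{3}$$

For an integer $M\ge1$ and $R\ge1$, let $\mathcal E$ be the event that $\|S_m\|\le R$ for some $m\in[M,2M)$. We claim that
$$\mathbb P(\mathcal E)\le CR/\sqrt M.\tag{4}$$
We may assume $R^2\le M$. Let $m$ be the first time witnessing $\mathcal E$, and let $R'=(1+\sigma\sqrt{2k})R$. By the strong Markov property and Chebyshev's inequality, each of $S_m,\dots,S_{m+\lceil R^2\rceil-1}$ has norm at most $R'$ with conditional probability at least $\frac12$. Together with (3), this gives
$$\tfrac12R^2\,\mathbb P(\mathcal E)\le\sum_{m=M}^{3M}\mathbb P(\|S_m\|\le R')\le CM(R/\sqrt M)^k .$$
So $\mathbb P(\mathcal E)\le C'(R/\sqrt M)^{k-2}$, and (4) follows because $k\ge3$.

By the maximal inequality for averages of nonnegative i.i.d. variables, with probability at least $\frac78$ we have $\operatorname{tr}H_m\le8km$ for all $m$. On that event, $\|\xi(m)\|\le\rho$ implies $\|S_m\|\le8km\rho$.

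Apply (4) with $R=1+16kM\rho$, for $M=M_1,2M_1,4M_1,\dots$ up to $c_0/\rho^2$. Summing the two geometric series gives
$$\mathbb P\big(\|S_m\|\le8km\rho\text{ for some }m\in[M_1,c_0/\rho^2]\big)\le C\big(M_1^{-1/2}+\sqrt{c_0}\big).$$
This is at most $\frac14$ for a large constant $M_1$ and a small constant $c_0$.

Each $S_m$ with $m\ge1$ is almost surely nonzero, since $\eta$ has a density and $x\ne0$ almost surely. So there is $\rho_0>0$ such that $\mathbb P(\min_{1\le m<M_1}\|S_m\|\le8kM_1\rho_0)\le\frac18$. For $\rho\le\rho_0$, the three exceptional probabilities add up to at most $\frac12$. Finally, decrease $c_0$ below $\rho_0^2$. The range of $m$ in the lemma is then empty for $\rho>\rho_0$. ∎

## B Missing proofs in Section 3.2

### B.1 A Gaussian-preserving step with small drift

Lemma 3 only allows a mean that is small compared with the scale $s$. We therefore need a step that preserves the Gaussian law and whose drift is small compared with its spread at every starting point.

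Let $c_*=\delta/(10k)$. For $w,g\in\mathbb R^k$, define $\omega\in(0,\pi/2)$ and $\Delta(w,g)$ by
$$\sin\omega=\frac{c_*}{\sqrt{1+\|w\|^2+\|g\|^2}},\qquad\Delta(w,g)=g\sin\omega-w(1-\cos\omega).$$
Let $\gamma$ be the standard Gaussian law on $\mathbb R^k$, and put
$$h(w)=\mathbb E_{g\sim\gamma}[\|g\|\sin\omega],\qquad b(w)=-w\,\mathbb E_{g\sim\gamma}[1-\cos\omega].$$
For $\|\chi\|\le1$, let $\gamma_\chi$ be the probability law with density $1+\langle\chi,g/\|g\|\rangle$ with respect to $\gamma$.

**Lemma 13.**

*(a) If $w$ and $g$ are independent with law $\gamma$, then $w+\Delta(w,g)$ has law $\gamma$.*

*(b) $\mathbb E_{g\sim\gamma_\chi}\Delta(w,g)=b(w)+h(w)\chi/k$.*

*(c) For all $w$ and $g$,*
$$\|\Delta(w,g)\|\le1,\qquad\frac{c_*}{5\sqrt{1+\|w\|^2}}\le h(w)\le1,\qquad\|b(w)\|\le5c_*h(w).$$

*Proof.* (a) The angle $\omega$ is constant on each centered sphere in $\mathbb R^{2k}$. So the map
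$$(w,g)\mapsto(w\cos\omega+g\sin\omega,\ g\cos\omega-w\sin\omega)$$
acts orthogonally on each such sphere and preserves $\gamma\otimes\gamma$. Its first component is $w+\Delta(w,g)$.

(b) Under $\gamma$, the direction $g/\|g\|$ is independent of $\|g\|$ and has mean zero and covariance $I/k$. The angle $\omega$ depends on $g$ only through $\|g\|$. The formula follows by expanding the density.

(c) We have $1-\cos\omega\le\sin^2\omega\le c_*^2/(1+\|w\|^2)$. Hence $\|\Delta\|\le c_*+c_*^2\le1$ and $\|b(w)\|\le c_*^2/\sqrt{1+\|w\|^2}$. Clearly $h(w)\le c_*$. Since $1+\|w\|^2+\|g\|^2\le(1+\|w\|^2)(1+\|g\|^2)$,
$$h(w)\ge\frac{c_*}{\sqrt{1+\|w\|^2}}\cdot\frac{\mathbb P(\|g\|\ge1)}{\sqrt2}\ge\frac{c_*}{5\sqrt{1+\|w\|^2}} .$$
Comparing this with the bound on $\|b(w)\|$ gives the last claim. ∎

### B.2 Proof of Theorem 5

Let $\lambda\in(0,1]$; at the end it will be a small constant multiple of $\epsilon$. Put
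$$P=Q/\lambda+s_0^{-2}I,\qquad\tau_j=P_{jj}^{-1/2}\le s_0 .$$
Let $\pi$ be the law of an $n\times k$ matrix $Y$ whose columns are independent with law $N(0,P^{-1})$. Write $Y_j$ for its $j$th row. Since $P^{-1}\preceq\lambda Q^{-1}$, condition (1) gives
$$\mathbb E_\pi\Big\|\sum_ja_{ij}Y_j\Big\|^2\le k\lambda\qquad\text{for all }i.\tag{5}$$

Under $\pi$, the vector $w=\tau_j(PY)_j$ has law $\gamma$. It is uncorrelated with the rows $Y_l$ for $l\ne j$, and hence independent of them. Together with these rows it determines $Y$. Adding $\tau_j\Delta$ to $Y_j$ adds $\Delta$ to $w$.

**The policy.** Give agent 1 a total of $\max\{M_0,\lceil1/\lambda\rceil\}$ samples, and let $e=\bar\theta_1-\theta^*$. Then $\mathbb E\|e\|^2\le C\lambda$. The designer privately draws $R=\lceil1/\lambda\rceil$ independent matrices $Y^1,\dots,Y^R$ from $\pi$. These cost no samples.

It then treats the agents $j=2,\dots,n$ in order. When treating agent $j$, it looks at the successive values of $\bar\theta_j-\bar\theta_1=\xi_j(m)-e$. It ignores the opinions of agents it has not yet treated.

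Let $\mathcal F_j$ be the $\sigma$-field generated by the differences observed and the random choices made before agent $j$ is treated. The joint law of these variables and $e$ does not depend on $\theta^*$. So the designer knows the conditional law of $e$ given $\mathcal F_j$. The stream of agent $j$ is independent of $(e,\mathcal F_j)$.

Agent $j$ is treated in three steps.

1. Compute $w^t=\tau_j(PY^t)_j$ for $t=1,\dots,R$. Set
$$s=\frac{\tau_j}{2kR}\sum_th(w^t),\qquad\mu=\frac{\tau_j}R\sum_tb(w^t),\qquad r^2=\lambda+\mathbb E[\|e\|^2\mid\mathcal F_j].$$
2. Apply Lemma 3, conditionally on $\mathcal F_j$, with these parameters. Let $m_j$ be the stopping time and $\zeta_j$ the output.
3. Put $\chi=(\zeta_j-\mu)/(2s)$. Draw $g^1,\dots,g^R$ independently from $\gamma_\chi$. For each $t$, add $\tau_j\Delta(w^t,g^t)$ to row $j$ of $Y^t$.

By Lemma 13(c), $0<s\le s_0$ and $\|\mu\|\le10kc_*s=\delta s$. So Step 2 is valid. Step 3 is valid because $\|\chi\|\le(1+\delta)/2\le1$.

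**Each matrix keeps the law $\pi$.** Lemma 3 gives $\mathbb E[\chi\mid\mathcal F_j]=0$, and the density of $\gamma_\chi$ is affine in $\chi$. Therefore each single $g^t$ has conditional law $\gamma$ given $\mathcal F_j$. In particular, it is independent of the current $Y^t$.

Suppose $Y^t$ has law $\pi$ before the update. Then $w^t$, $g^t$ and the collection of rows other than $j$ are independent. By Lemma 13(a), $Y^t$ has law $\pi$ after the update. By induction, this holds throughout. Different matrices become dependent, but we use only their marginal laws.

**The matrices track the recorded errors.** By Lemma 13(b),
$$\mathbb E\Big[\frac{\tau_j}R\sum_t\Delta(w^t,g^t)\ \Big|\ \mathcal F_j,\zeta_j\Big]=\mu+2s\chi=\zeta_j .$$
Under this conditioning, the summands are independent and have norm at most one. Let $\bar Y^{\rm start}$ and $\bar Y^{\rm end}$ be the averages of the $R$ matrices at the start and at the end. Row $j$ changes only when agent $j$ is treated, so
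$$\mathbb E\|\zeta_j-(\bar Y_j^{\rm end}-\bar Y_j^{\rm start})\|^2\le\tau_j^2/R\le\lambda .$$

**Accuracy.** Lemma 3 also gives $\mathbb E\|\xi_j(m_j)-\zeta_j\|^2\le C\,\mathbb Er^2\le C'\lambda$. Hence
$$\bar\theta_j-\theta^*=\bar Y_j^{\rm end}-\bar Y_j^{\rm start}+\rho_j,\qquad\text{where }\mathbb E\|\rho_j\|^2\le C\lambda .$$
This holds for $j=1$ too, with $\rho_1=e$, since row 1 never changes.

Multiply by $a_{ij}$ and sum over $j$. Apply the triangle inequality in $L^2$, using (5) for each matrix at the start and at the end, and using $\sum_ja_{ij}=1$ for the remainders. This gives
$$\sqrt{L(\theta_i^{eq})}\le2\sqrt{k\lambda}+\sqrt{C\lambda}.$$
So the policy is $\epsilon$-accurate when $\lambda$ is a small enough constant multiple of $\epsilon$.

**Cost.** We have $m_1\le C/\epsilon$. For $j\ge2$, Lemma 3 gives $\mathbb Em_j\le C\,\mathbb Es^{-2}$. Each $w^t$ has law $\gamma$. By convexity of $z\mapsto z^{-2}$ and Lemma 13(c),
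$$\mathbb Es^{-2}\le4k^2P_{jj}\,\mathbb E_{w\sim\gamma}h(w)^{-2}\le\frac{100k^2(1+k)}{c_*^2}P_{jj}\le C(1+Q_{jj}/\epsilon).\qquad∎$$

### B.3 Proof of Theorem 6

**Individual bounds.** Let $z_i=\theta_i^{eq}-\theta^*$. By Lemma 1,
$$\xi_j(m_j)=W_{jj}z_j-\sum_lv_{jl}z_l .$$
The $L^2$ norm of the right side is at most $2W_{jj}\sqrt\epsilon$. With $\rho=4W_{jj}\sqrt\epsilon$, we therefore have $\|\xi_j(m_j)\|\le\rho$ with probability at least $\frac34$.

Lemma 4 is a statement about the whole stream, so it applies however $m_j$ is chosen. It follows that $\mathbb P(m_j>c_0/\rho^2)\ge\frac14$. Hence $\mathbb Em_j\ge c_0/(64\epsilon W_{jj}^2)$.

**Total bound.** This is a standard two-point argument. Let $N=\sup_{\theta^*}\mathbb E\sum_jm_j$, which we may assume finite. Fix $\theta$ and $\theta'$ at distance $6\sqrt\epsilon$.

Under either parameter, with probability at least $1-\frac18-\frac19>\frac34$, the policy uses at most $8N$ samples and $\theta_1^{eq}$ is at distance less than $3\sqrt\epsilon$ from that parameter. The samples, listed in the order in which they are handed out, are i.i.d. So the two laws of the first $\lfloor8N\rfloor$ samples have total variation distance at least $\frac12$.

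Let $\mathsf H^2$ denote the squared $L^2$ distance between the square roots of two densities. It is subadditive over products, and total variation distance is at most $\mathsf H$. Assumption 2 gives $\mathsf H^2(f,f(\cdot-t))\le Jt^2/4$. So one sample contributes at most $\frac J4\mathbb E(x^\top(\theta-\theta'))^2=9J\epsilon$. Hence $\frac14\le72NJ\epsilon$. ∎

## C Missing proofs in Section 4

### C.1 Proof of Theorem 9

The blocks of $B$ are positive multiples of principal submatrices of $W^{-1}$, so $Q$ is positive definite. From $WW^{-1}=I$ we get
$$W_{jj}a_{jj}=1+\sum_lv_{jl}a_{lj}\le1+\alpha .$$
For $j\in V_p$ we have $2^{-p}<2/W_{jj}$. Hence
$$W_{jj}^2Q_{jj}\le8(1+2\alpha)+16\alpha(1+\alpha)\le16(1+\alpha)^2 .$$

Now fix $i$ and write $a_j=a_{ij}$. Then $a$ is a probability vector and $Wa=\mathbf 1_i$, the $i$th basis vector. Condition (1) for this $i$ says that $a^\top Q^{-1}a\le1$. It suffices to prove
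$$\langle a,z\rangle^2\le z^\top Qz\qquad\text{for all }z\in\mathbb R^n,\tag{6}$$
and then to take $z=Q^{-1}a$.

We will cut $a$ at a threshold that depends on the degree class. The part above the threshold is controlled by an electrical current, and the part below by its energy.

**Step 1: the currents through the agents are square-summable.** Let $F_{lj}=v_{lj}(a_l-a_j)_+$ be the current from $l$ to $j$, and let $I_j=\sum_lF_{lj}$ be the inflow at $j$. The equation $Wa=\mathbf 1_i$ says that
$$\varphi_j:=a_j+\sum_lF_{jl}=\mathbf 1\{j=i\}+I_j .$$
If $a$ is maximal at $j$, then $(Wa)_j\ge a_j>0$, so $j=i$. Hence $I_i=0$. We claim that
$$\sum_j\varphi_j^2=1+\sum_jI_j^2\le1+2\alpha.\tag{7}$$

Put $\psi_j=\sum_u\min\{a_u,a_j\}\in[0,1]$. Whenever $a_l>a_j$,
$$\sum_{u:\,a_u\le a_l}F_{uj}\le\alpha\sum_{u:\,a_u\le a_l}(a_u-a_j)_+\le\alpha(\psi_l-\psi_j).$$
Expand $I_j^2$ and order each pair of indices by the value of $a$. This gives
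$$I_j^2\le2\sum_lF_{lj}\sum_{u:\,a_u\le a_l}F_{uj}\le2\alpha\sum_lF_{lj}(\psi_l-\psi_j).$$
Summing over $j$ proves (7), because
$$\sum_{j,l}F_{lj}(\psi_l-\psi_j)=\psi^\top\mathcal La=\psi_i-\psi^\top a\le1 .$$

**Step 2: thresholds.** Let $N(t)=|\{l:a_l>t\}|$, so that $\int_0^\infty N(t)\,dt=1$. Let $t_p$ be the least $t\ge0$ with $\alpha N(t)\le2^{p-1}$. If $0\le t<t_p$, then $2^p<2\alpha N(t)$. Therefore
$$\sum_p2^pt_p=\int_0^\infty\sum_{p:\,t_p>t}2^p\,dt\le\int_0^\infty4\alpha N(t)\,dt=4\alpha.\tag{8}$$

For $j\in V_p$, the neighbors $l$ with $a_l>t_p$ have total weight at most $2^{p-1}\le W_{jj}/2$. Hence
$$\varphi_j\ge(a_j-t_p)_+\Big(1+\sum_{l:\,a_l\le t_p}v_{jl}\Big)\ge\frac{W_{jj}}2(a_j-t_p)_+.\tag{9}$$

**Step 3: energy of the truncations.** Define $a^p\in\mathbb R^n$ by $a^p_l=\min\{a_l,t_p\}$. Both $a_l^p$ and $a_l-a_l^p$ are nonnegative, nondecreasing functions of $a_l$. So every vertex term and every edge term of $(a^p)^\top W(a-a^p)$ is nonnegative. It follows that
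$$(a^p)^\top Wa^p\le(a^p)^\top Wa=a_i^p\le t_p.\tag{10}$$

**Step 4: conclusion.** Let $z^p$ agree with $z$ on $V_p$ and vanish elsewhere. Then
$$\langle a,z\rangle=\sum_p\sum_{j\in V_p}(a_j-t_p)_+z_j+\sum_p\langle a^p,z^p\rangle .$$
By (9), Cauchy–Schwarz and (7), the first sum has absolute value at most
$$2\sqrt{1+2\alpha}\,\Big(\sum_jz_j^2/W_{jj}^2\Big)^{1/2}.$$
By (10), $|\langle a^p,z^p\rangle|\le\sqrt{t_p}\,\big((z^p)^\top W^{-1}z^p\big)^{1/2}$. By Cauchy–Schwarz and (8), the second sum therefore has absolute value at most
$$\Big(\sum_p2^pt_p\Big)^{1/2}\Big(\sum_p2^{-p}(z^p)^\top W^{-1}z^p\Big)^{1/2}\le2\sqrt\alpha\,(z^\top Bz)^{1/2}.$$
The square of a sum of two terms is at most twice the sum of their squares, and (6) follows. ∎

### C.2 Proofs of Theorems 7 and 10

Apply Theorem 5 to the matrix of Theorem 9. This gives an accurate policy with $m_1\le C/\epsilon$ and
$$\mathbb Em_j\le C\Big(1+\frac{(1+\alpha)^2}{\epsilon W_{jj}^2}\Big)\qquad(j\ge2).$$
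Theorem 6 and the requirement $m_j\ge k$ give the matching individual lower bounds. They also show that $ATSC$ is at least a constant multiple of each of $n$, $1/\epsilon$ and $\epsilon^{-1}\sum_jW_{jj}^{-2}$. This proves Theorem 10. Theorem 7 is the case $W_{jj}=\alpha d_j+1$. ∎

### C.3 Proof of Corollary 8

Liu et al. (2025, Theorem 5) prove $TSC=O\big(n+\epsilon^{-1}\sum_jW_{jj}^{-1}\big)$ for uniform influence. We have
$$\sum_jW_{jj}^{-1}\le\max_jW_{jj}\cdot\sum_jW_{jj}^{-2}$$
and
$$\sum_jW_{jj}^{-1}\le\sqrt n\Big(\sum_jW_{jj}^{-2}\Big)^{1/2}\le\sqrt n\Big(1+\sum_jW_{jj}^{-2}\Big).$$
The upper bound on the ratio now follows from Theorem 7.

Let $U$ be one of the cliques of a ring of cliques, and let $i\in U$. The vector $y=W^{-1}\mathbf 1_U$ is nonnegative, and by symmetry it is constant on $U$. Each agent has two neighbors outside its clique. Hence $1=(Wy)_i\le(1+2\alpha)y_i$.

Under a fixed allocation, the errors of different agents are independent and centered. By Theorem 2, accuracy requires $\sigma^2k\sum_ja_{ij}^2/m_j\le\epsilon$. Cauchy–Schwarz then gives
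$$\frac1{(1+2\alpha)^2}\le\Big(\sum_{j\in U}a_{ij}\Big)^2\le\frac\epsilon{\sigma^2k}\sum_{j\in U}m_j .$$
Summing over the $\ell$ cliques gives $TSC=\Omega(\ell/\epsilon)$. By Theorem 7, $ATSC=O(q\ell+(1+\ell/q)/\epsilon)$. This is $O(\ell/(q\epsilon))$ when $\ell\ge q$ and $\epsilon\le q^{-2}$. ∎

### C.4 Proof of Proposition 11

Give agent 1 a total of $M\ge M_0$ samples, and let $e$ be its error. Sample each other agent $j$ until $\|\bar\theta_j-\bar\theta_1\|\le M^{-1/2}$ or until it has $M$ samples. Then
$$\|\xi_j(m_j)\|\le\|e\|+M^{-1/2}+\|\xi_j(M)\| .$$
So every internal opinion has loss at most $C/M$, and by convexity so does every expressed opinion. The policy is therefore $\epsilon$-accurate for some $M=\Theta(1/\epsilon)$. It remains to show that $\mathbb Em_j=o(M)$ for $j\ge2$.

Fix $0<t_0<t_1<1$. By Donsker's theorem and the law of large numbers, the process $\sqrt M(\xi_j(\lfloor Mt\rfloor)-e)$ on $[t_0,t_1]$ converges in law to $\sigma\mathsf B_t/t-Z$. Here $\mathsf B$ is a standard Brownian motion and $Z$ is an independent Gaussian vector. Thus
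$$\liminf_{M\to\infty}\mathbb P(m_j\le t_1M)\ge\mathbb P\big(\|\sigma\mathsf B_t/t-Z\|<1\text{ for some }t\in[t_0,t_1]\big).$$
By time inversion, $u\mapsto u\mathsf B_{1/u}$ is a Brownian motion. For $k\le2$, it almost surely visits every open ball at arbitrarily large times. So the right side tends to $1$ as $t_0\to0$. Since $m_j\le M$, we get $\limsup_M\mathbb Em_j/M\le t_1$, and $t_1$ is arbitrary. ∎

### C.5 Proof of Proposition 12

Fix $u\in\mathbb R^k$ with $\|u\|^2=2\epsilon$. Given $x$, put $t=x^\top u$. Let $\eta=t$ with probability $\sigma^2/(\sigma^2+t^2)$, and let $\eta=-\sigma^2/t$ otherwise. Call the second outcome an outlier. This noise has conditional mean zero and conditional variance $\sigma^2$. A fresh sample is an outlier with probability at most $2\epsilon/\sigma^2$.

If a component receives no outlier, all its labels equal $x^\top(\theta^*+u)$. All its opinions then equal $\theta^*+u$, with squared error $2\epsilon$. So an accurate policy must give each component an outlier with probability at least $\frac12$. By Wald's identity, the expected number of samples given to that component is at least $\sigma^2/(4\epsilon)$. ∎
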